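# Transported integral representations and sharp bounds for ReLU approximation of bounded polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The network size needed to approximate a degree $k$ polynomial that is merely bounded on the unit ball of $\mathbb R^d$ is determined, for $L^2(\mathcal D)$ error $\varepsilon\ge d^{-1/2}$ and the least favourable distribution $\mathcal D$ on the ball. An explicit ReLU integral representation is given in which the sharpened polynomial moves Gaussian weights instead of reweighting them. It yields two-layer networks with $O(d^{k-2}/\varepsilon^2)$ neurons for every $\mathcal D$. This is optimal up to a factor $\log d$, even for sub-Gaussian $\mathcal D$, so bounded quadratics can be approximated with a width independent of dimension and bounded cubics in general cannot. Logarithmic depth saves at most logarithmic factors in the number of parameters, but depth does allow a much narrower first layer. For $k\ge3$, the least width of that layer has exact order $(d^{k-1}/\varepsilon^2)^{1/k}$.

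**Contents.** 1 Introduction. 2 Networks, representations and norms. 3 A transported ReLU integral representation. 4 Polynomials that are hard to approximate. 5 Quantitative bounds on network size. 6 The first layer of a deep network. 7 Discussion. A Standard results.

## 1 Introduction

Two-layer networks can approximate some functions of many variables with a number of neurons that does not grow with the number of variables. Since Barron (1993), the usual proof has been to write the target as an average of neurons and then to sample. Lee (2026) does this explicitly for polynomials. For $f(x)=\sum_{|\alpha|=k}c_\alpha x^\alpha$, Lee's representation reweights Gaussian directions by the sharpened polynomial $f^\sharp=\exp(-\Delta/2)f$. When $\mathcal D$ is sub-Gaussian with variance proxy $1/d$, it achieves $L^2(\mathcal D)$ error $\varepsilon$ with $O(\|f\|_F^2/\varepsilon^2)$ neurons, where $\|f\|_F^2=\sum_\alpha c_\alpha^2\alpha!$ is the squared Fischer norm.

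Dimension can still enter through the norm: a polynomial with $|f|\le1$ on the unit ball can have $\|f\|_F^2$ of order $d^{k-1}$. We ask how much of this dependence is real. If we know only the degree of $f$, and that it is bounded on a ball containing the data, how large must a network be? For fixed $k\ge2$, and $\varepsilon$ between $d^{-1/2}$ and a small constant, the worst-case answers are as follows.

| Resource | Amount needed | Sharp up to |
|---|---|---|
| Cost of an integral representation | $d^{(k-2)/2}$ | constants |
| Neurons in a two-layer network | $d^{k-2}/\varepsilon^2$ | $\log d$ |
| Parameters in an architecture of depth $O(\log d)$ | $d^{k-1}/\varepsilon^2$ | $\log^2d$ |
| First-layer neurons, any depth, $k\ge3$ | $(d^{k-1}/\varepsilon^2)^{1/k}$ | constants |
| All neurons, depth $O(\log d)$, $k\ge3$, fixed $\varepsilon$ | $d^{(k-1)/2}$ | powers of $\log d$ |

For example, under any distribution on the ball, a bounded cubic is close to a function of $O(d^{2/3})$ linear forms. The exponent $2/3$ cannot be lowered, even if the forms are chosen with knowledge of both $f$ and $\mathcal D$.

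The closest earlier upper bound is due to Daniely (2020). For bounded even polynomials and $X\sim\mathcal D$ on the sphere, it gives $\tilde O(d^{k-1}\|\mathbb EXX^T\|_{\rm op}/\varepsilon^2)$ neurons. This matches the second row for nearly isotropic $\mathcal D$, but is larger by a factor $d$ in general. Ghorbani et al. (2021) analyse the corresponding linearized networks under the uniform distribution on the sphere.

On the side of lower bounds, Bubeck et al. (2021) fit about $d^{k-1}$ random labels with a bounded polynomial. Together with a counting argument, this gives the second and third rows at fixed accuracy, for a finitely supported $\mathcal D$. Our lower bounds capture the dependence on $\varepsilon$ and hold within Lee's sub-Gaussian class. This contrasts with product distributions on the ball, under which every bounded Lipschitz function can be approximated with a width independent of $d$ (Hsu et al., 2021, for cubes; Zhu and Ren, 2026). Without independence, non-polynomial Lipschitz functions can require exponential width, at least for bounded weights (Safran et al., 2025). We know of no earlier counterpart of the fourth row.

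We first use $\nabla f^\sharp$ to transport the Gaussian directions (Theorem 5). The squared Fischer norm is proportional to the trace of a certain matrix, and the transport replaces this trace by the largest eigenvalue. We then pair a random multilinear form with a distribution that is tilted along its gradient (Proposition 9). The same pair defeats every class of small VC dimension (Theorem 11) and every function of few linear forms (Theorem 13).

## 2 Networks, representations and norms

Throughout, $k\ge2$ and $d\ge2k$. The constants $c,C>0$ depend only on $k$ and may change between occurrences. We write $\mathcal P_{d,k}$ for the homogeneous polynomials of degree $k$ on $\mathbb R^d$, $B$ for the closed unit ball, and $\|f\|_\infty=\max_B|f|$. The standard facts (A1)–(A6) are stated in Appendix A.

### 2.1 Networks and the cost of a representation

Let $\varsigma(t)=\max\{t,0\}$, and let $\Sigma_n$ be the set of two-layer networks
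$$x\mapsto a+\sum_{i=1}^nu_i\varsigma(\langle x,v_i\rangle+b_i),$$
with no restriction on the parameters.

Let $\mathcal S_r$ be the set of functions $x\mapsto h(Wx)$ with $W\in\mathbb R^{r\times d}$ and $h$ Borel. It contains every network that reads its input through $r$ first-layer neurons, whatever its depth or activation. Conversely, a square-integrable member of $\mathcal S_r$ is an $L^2(\mathcal D)$ limit of three-layer ReLU networks with $2r$ first-layer neurons, for any $\mathcal D$ on $B$. This follows from $t=\varsigma(t)-\varsigma(-t)$ and universal approximation.

**Definition 1 (Cost).** A ReLU integral representation of $f$ is an identity
$$f(x)=a+\int\phi(x;z)\,\nu({\rm d}z),\qquad \phi(x;z)=u(z)\varsigma(\langle x,v(z)\rangle+b(z)),$$
valid for all $x$, with $\nu$ a $\sigma$-finite measure. Its cost under $\mathcal D$ is $\int\|\phi(\cdot;z)\|_{L^2(\mathcal D)}\nu({\rm d}z)$. The infimum of the costs is $\mathcal C_{\mathcal D}(f)$.

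Importance sampling of the neurons (Lee, 2026, Proposition 2) gives
$$\inf_{g\in\Sigma_n}\|f-g\|_{L^2(\mathcal D)}\le\mathcal C_{\mathcal D}(f)/\sqrt n.\tag{1}$$

**Definition 2 (Worst-case error).** For a class $\mathcal N$ of Borel functions on $\mathbb R^d$, let
$$\mathcal E_{d,k}(\mathcal N)=\sup_{f\in\mathcal P_{d,k},\ \|f\|_\infty\le1}\ \sup_{\mathcal D}\ \inf_{g\in\mathcal N}\|f-g\|_{L^2(\mathcal D)},$$
where $\mathcal D$ ranges over the probability measures on $B$. We call such a $\mathcal D$ *regular* if it has mean $0$ and $\mathbb P_{\mathcal D}(\langle X,u\rangle\ge t)\le\exp(-dt^2/2)$ for all unit $u$ and all $t\ge0$.

All of our lower bounds are proved with regular distributions. The upper bounds extend to inhomogeneous polynomials of degree at most $k$, since restriction to lines through $0$ shows that their homogeneous components are bounded by $C\|f\|_\infty$.

### 2.2 The directional Fischer norm

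**Definition 3.** For $f\in\mathcal P_{d,k}$, let $\partial_zf=\langle z,\nabla f\rangle$ and $\|f\|_\nabla=\max_{\|z\|=1}\|\partial_zf\|_F$.

The matrix with entries $\langle\partial_if,\partial_jf\rangle_F$ has trace $k\|f\|_F^2$ and largest eigenvalue $\|f\|_\nabla^2$. Hence $\|f\|_\nabla^2$ lies between $k\|f\|_F^2/d$ and $k\|f\|_F^2$.

For a multilinear form $F$, let $\|F\|_{\rm op}$ be its maximum over unit vectors and $\|F\|_{\rm HS}$ the Euclidean norm of its coefficients. If $F$ is the symmetric form with $F(x,\ldots,x)=f(x)$, then $\|f\|_F^2=k!\|F\|_{\rm HS}^2$. Moreover, $\|F\|_{\rm op}=\|f\|_\infty$ by a theorem of Banach (1938).

**Lemma 4.** *Let $\|f\|_\infty\le1$ and $1\le j\le k$. If $k-j$ arguments of $F$ are fixed at points of $B$, the resulting $j$-linear form $F'$ satisfies $\|F'\|_{\rm HS}^2\le d^{j-1}$. In particular,*
$$\|f\|_F^2\le k!\,d^{k-1},\qquad\|f\|_\nabla^2\le k\cdot k!\,d^{k-2}.$$

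*Proof.* The coefficients of $F'$ split into the $d^{j-1}$ vectors $F'(e_{i_1},\ldots,e_{i_{j-1}},\cdot)$, each of norm at most $1$. For the last bound, use $\partial_zf(x)=kF(z,x,\ldots,x)$. ∎

## 3 A transported ReLU integral representation

This section establishes Theorem 5, from which our two-layer upper bounds follow. Let $Z\sim N(0,I_d)$. We use two properties of sharpening (Lee, 2026, Section 4.3): for a homogeneous polynomial $p$,
$$p(x)=\mathbb E\,p^\sharp(x+Z),\qquad\mathbb E\,p^\sharp(Z)^2=\|p\|_F^2.\tag{2}$$

**Theorem 5.** *Let $0\ne f\in\mathcal P_{d,k}$ and $\tau=(2k)^{k/2-1}\|f\|_\nabla$. Let $\Theta$ be uniform on $[0,2\pi)$ and independent of $Z$, and define*
$$V=Z\cos\Theta+\tau^{-1}\nabla f^\sharp(Z)\sin\Theta,\qquad\kappa(\theta)=2\sum_{\substack{1\le j\le k\\ j\equiv k\ ({\rm mod}\ 2)}}j\sin(j\theta).$$
*Then*
$$f(x)=\frac{2(k-1)\tau}{k!}\,\mathbb E\int_0^\infty\kappa(\Theta)s^{k-2}\varsigma(\langle x,V\rangle-s)\,{\rm d}s,\qquad x\in\mathbb R^d.\tag{3}$$
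*If $R>0$ and $\mathbb E_{\mathcal D}\|X\|^{2k+1}\le R^{2k+1}$, this representation has cost at most $2k^2(8R)^k\|f\|_\nabla$ under $\mathcal D$.*

*Proof.* For $p\in\mathcal P_{d,j}$, the first identity in (2) and a Gaussian change of variables give
$$\mathbb E\big[p^\sharp(Z)e^{t\langle x,Z\rangle}\big]=t^jp(x)e^{t^2\|x\|^2/2}.$$
Comparing coefficients of $t^j$ yields $\mathbb E[p^\sharp(Z)\langle x,Z\rangle^j]=j!\,p(x)$. Take $p=\partial_xf$. Then $p^\sharp=\langle x,\nabla f^\sharp\rangle$, and $p(x)=kf(x)$ by Euler's identity, so
$$\mathbb E\big[\langle x,\nabla f^\sharp(Z)\rangle\langle x,Z\rangle^{k-1}\big]=k!\,f(x).$$

For real $a$ and $b$, the function $q(\theta)=(a\cos\theta+b\sin\theta)^k$ contains only frequencies $j\le k$ with $j\equiv k$ modulo $2$. Therefore $\mathbb E[\kappa(\Theta)q(\Theta)]=q'(0)=ka^{k-1}b$. Applying this conditionally on $Z$,
$$\mathbb E\big[\kappa(\Theta)\langle x,V\rangle^k\big]=k\cdot k!\,f(x)/\tau.$$
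The shift $\Theta\mapsto\Theta+\pi$ reverses $V$ and leaves $\kappa(\Theta)\langle x,V\rangle^k$ unchanged. The event $\langle x,V\rangle>0$ thus contributes half of this expectation. Since $\int_0^\infty s^{k-2}\varsigma(t-s)\,{\rm d}s=\varsigma(t)^k/\{k(k-1)\}$, we obtain (3).

We now bound the cost. By (A1), (2) and the choice of $\tau$, both $\langle x,Z\rangle$ and $\tau^{-1}\langle x,\nabla f^\sharp(Z)\rangle$ have $L^{2k+1}$ norm at most $\sqrt{2k}\|x\|$. Let $X\sim\mathcal D$ be independent of $V$. Then $T=\langle X,V\rangle$ has $L^{2k+1}$ norm at most $\lambda=2\sqrt kR$. Apply Cauchy–Schwarz with the probability density $w(s)=\lambda/(\lambda+s)^2$ on $\mathbb R_+$:
$$\begin{aligned}\Big(\mathbb E\int_0^\infty s^{k-2}\|\varsigma(\langle\cdot,V\rangle-s)\|_{L^2(\mathcal D)}{\rm d}s\Big)^2&\le\mathbb E\int_0^\infty\frac{s^{2k-4}\varsigma(T-s)^2}{w(s)}{\rm d}s\\&\le\lambda^{-1}\mathbb E\big[|T|^{2k-1}(\lambda+|T|)^2\big]\le4\lambda^{2k}.\end{aligned}$$
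Since $|\kappa|\le k(k+1)$, the cost is at most
$$\frac{4k^3\tau\lambda^k}{k!}=2k^2\frac{(\sqrt8\,k)^k}{k!}R^k\|f\|_\nabla.$$
The claim follows from $k^k/k!\le e^k$ and $\sqrt8\,e<8$. ∎

Combining Theorem 5 with Lemma 4 and (1) gives the following.

**Corollary 6.** *For every $f\in\mathcal P_{d,k}$ and every $\mathcal D$ on $B$, we have $\mathcal C_{\mathcal D}(f)\le Cd^{(k-2)/2}\|f\|_\infty$. Hence $\mathcal E_{d,k}(\Sigma_n)\le C\sqrt{d^{k-2}/n}$.*

**Example 7.** If $f(x)=x^TQx$ with $Q$ symmetric, then $\|f\|_\nabla=2\|Q\|_{\rm op}$ and $V$ is Gaussian given $\Theta$. If $f(x)=\sum_ix_i^k$, then $\|f\|_F^2=k!\,d$ whereas $\|f\|_\nabla^2=k\cdot k!$. In both cases the new bound is independent of $d$.

**Remark 8.** For sub-Gaussian $\mathcal D$ with variance proxy $\sigma_X^2$, one can take $R=C\sigma_X\sqrt d$. For fixed $k$, Theorem 5 then gives Theorem 30 of Lee (2026) with $\|f\|_\nabla$ in place of $\|f\|_F$, although our constant grows faster in $k$. Encoding a target in displacements of Gaussian weights is an idea from the neural tangent literature (Ji et al., 2020; Daniely, 2020), where the displacements are small. Here they are of order one, and $\kappa$ extracts the first-order term exactly.

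## 4 Polynomials that are hard to approximate

Proposition 9 reduces lower bounds on $\mathcal E_{d,k}$ to showing that two distributions cannot be told apart. The distributions depend on the polynomial.

### 4.1 A random form and a tilted distribution

Put $\ell=k-1$ and $m=\lfloor d/k\rfloor$, and regard $(\mathbb R^m)^k$ as a coordinate subspace of $\mathbb R^d$. Let $J$ be a $k$-linear form on $\mathbb R^m$ with independent $N(0,1)$ coefficients. The polynomial
$$f_J(x_1,\ldots,x_k)=J(x_1,\ldots,x_k)/\|J\|_{\rm op}$$
belongs to $\mathcal P_{d,k}$ and has $\|f_J\|_\infty\le1$. The norm $\|J\|_{\rm op}$ is at most twice the maximum of $|J|$ over a product of $1/(2k)$-nets of the sphere, each of size at most $(4k+1)^m$. By (A2) and Markov's inequality, there is $C_1=C_1(k)$ with
$$\mathbb P\big(\|J\|_{\rm op}\le C_1\sqrt m\big)\ge0.9.\tag{4}$$

For $x=(x_1,\ldots,x_\ell)$, let $J[x]\in\mathbb R^m$ be the vector $J(x_1,\ldots,x_\ell,\cdot)$. Fix an integer $M\ge2$ and put $\beta=M^{-1/2}$. From now on, $X=(X_1,\ldots,X_\ell)$ has independent components uniform on $S^{m-1}$, $Z\sim N(0,I_m)$, and $J,X,Z$ are independent. Define
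$$Y=\beta J[X]+\sqrt{1-\beta^2}\,Z.$$
Let $P_J$ be the conditional law of $(X,Y)$ given $J$, so that $P_{-J}$ is that of $(X,-Y)$. For a Borel set $A$, write
$$\Delta_J(A)=P_J(A)-P_{-J}(A).$$

Two Gaussian laws with covariance $(1-\beta^2)I\succeq I/2$ have total variation distance at most the distance between their means. Also, $\mathbb E\|F[X]\|^2=m^{-\ell}\|F\|_{\rm HS}^2$ for any fixed form $F$. It follows that
$$|\Delta_J(A)-\Delta_{J'}(A)|\le\Lambda\|J-J'\|_{\rm HS},\qquad\Lambda=2\beta m^{-\ell/2}.\tag{5}$$
In particular, the supremum of $|\Delta_J(A)|$ over any class of sets is continuous in $J$, and agrees with the supremum over a countable subclass.

**Proposition 9.** *There is $a_0\in(0,k^{-1/2}]$, depending only on $k$, with the following property. For a Borel function $g$, let*
$$A_g=\big\{(x,y):g\big(a_0x,\ a_0y/(2\sqrt m)\big)>0\big\}.$$
*Suppose that $2\le M\le m/1000$ and $\mathbb E\sup_{g\in\mathcal N}|\Delta_J(A_g)|\le1/4$. Then there are a form $J$ and a regular $\mathcal D$ such that*
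$$\inf_{g\in\mathcal N}\|f_J-g\|_{L^2(\mathcal D)}\ge cM^{-1/2}.$$

*Proof.* Let $\Omega$ be the event that $\langle J[X],Y\rangle\ge\beta m/2$ and $\|Y\|\le2\sqrt m$. Unconditionally, $J[X]$ and $Z$ are independent standard Gaussian vectors. So $\langle J[X],Y\rangle$ has mean $\beta m$ and variance at most $2m$, and $Y\sim N(0,I_m)$. Chebyshev's inequality gives $\mathbb P(\Omega^c)\le9M/m\le0.009$. By (4) and Markov's inequality, the three conditions
$$\|J\|_{\rm op}\le C_1\sqrt m,\qquad\mathbb P(\Omega^c\mid J)\le0.1,\qquad\sup_{g\in\mathcal N}|\Delta_J(A_g)|\le1/2$$
fail with probabilities at most $0.1$, $0.09$ and $0.5$. Fix a $J$ satisfying all three.

Let $\Pi$ be the nearest-point projection onto the unit ball of $\mathbb R^m$, and let $\xi$ be an independent uniform sign. Let $\mathcal D$ be the law of
$$U=a_0\big(X,\ \xi\,\Pi(Y/(2\sqrt m))\big)\in B.$$
Given $\xi$, the vector $U$ is a $Ca_0$-Lipschitz function of $(X,Z/\sqrt m)$, because $\|J[x]-J[x']\|\le\|J\|_{\rm op}\sum_i\|x_i-x_i'\|$ on the product of spheres. It also has conditional mean $0$, because reversing $(X_1,Z)$ reverses $Y$. By (A3), $\mathcal D$ is regular once $a_0$ is small enough in terms of $k$.

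On $\Omega$, the projection $\Pi$ has no effect and
$$\xi f_J(U)=\frac{a_0^k\langle J[X],Y\rangle}{2\sqrt m\,\|J\|_{\rm op}}\ge\frac{a_0^k\beta}{4C_1}.$$
For $g\in\mathcal N$, consider the event that either $\xi=1$ and $(X,Y)\notin A_g$, or $\xi=-1$ and $(X,-Y)\in A_g$. It has probability $\{1-\Delta_J(A_g)\}/2\ge1/4$, so its intersection with $\Omega$ has probability at least $0.15$. On this intersection $\xi g(U)\le0$, and hence $|f_J(U)-g(U)|\ge a_0^k\beta/(4C_1)$. ∎

### 4.2 The cost cannot be improved

For exact representations, no tilting is needed.

**Proposition 10.** *There are $f\in\mathcal P_{d,k}$ with $\|f\|_\infty\le1$ and a regular $\mathcal D$ such that $\mathcal C_{\mathcal D}(f)\ge cd^{(k-2)/2}$.*

*Proof.* The event $\|J\|_{\rm HS}^2\ge m^k/2$ has probability at least $1/2$. By (4), we can fix such a $J$ with $\|J\|_{\rm op}\le C_1\sqrt m$. Let $\mathcal D$ be the law of $U=a_0(X_1,\ldots,X_k)$, with the $X_i$ independent and uniform on $S^{m-1}$. It is regular for small $a_0$, by (A3). The variable $\chi=J(X_1,\ldots,X_k)$ has mean $0$, and
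$$\mathbb E[\chi f_J(U)]=a_0^km^{-k}\|J\|_{\rm HS}^2/\|J\|_{\rm op}.$$

A neuron $\phi(U)$ is a function of $\langle w_1,X_1\rangle,\ldots,\langle w_k,X_k\rangle$ for some unit vectors $w_i$. Conditioning on these variables replaces $\chi$ by $J(w_1,\ldots,w_k)\prod_i\langle w_i,X_i\rangle$. Therefore
$$|\mathbb E[\chi\phi(U)]|\le m^{-k/2}\|J\|_{\rm op}\|\phi\|_{L^2(\mathcal D)}.$$
Integrating over any representation of finite cost gives
$$\mathcal C_{\mathcal D}(f_J)\ge a_0^km^{-k/2}\|J\|_{\rm HS}^2/\|J\|_{\rm op}^2\ge cm^{k/2-1}.\qquad∎$$

## 5 Quantitative bounds on network size

A large cost does not by itself exclude a small network, since neurons with large weights may cancel. Theorem 11 applies whatever the weights are. By the VC dimension of $\mathcal N$ we mean that of the sets $\{g>0\}$, $g\in\mathcal N$.

**Theorem 11.** *If $\mathcal N$ has VC dimension at most $H$, where $H$ is an integer with $1\le H\le cd^k$, then*
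$$\mathcal E_{d,k}(\mathcal N)\ge c\min\Big\{1,\sqrt{d^{k-1}/H}\Big\}.$$

*Proof.* Let $C_0$ be a large absolute constant, $M=\max\{2,\lceil C_0H/m^\ell\rceil\}$ and $N=Mm^\ell\ge C_0H$. The assumption on $H$ ensures that $M\le m/1000$. We will write $P_J$ as the conditional mean of an empirical measure on $N$ points whose last components are independent.

Write $J=\beta\sum_{j=1}^MJ_j$, where the $J_j$ are independent standard Gaussian forms. Let $O_1,\ldots,O_\ell$ be independent uniform orthogonal $m\times m$ matrices, independent of the $J_j$. For $\iota\in\{1,\ldots,m\}^\ell$ and $j\le M$, put
$$x_\iota=(O_1e_{\iota_1},\ldots,O_\ell e_{\iota_\ell}),\qquad y_{\iota j}=J_j[x_\iota].$$
These points have two properties.

1. Given $J$, each $(x_\iota,y_{\iota j})$ has law $P_J$. Indeed, $J_j=\beta J+\sqrt{1-\beta^2}J'$ for a standard Gaussian form $J'$ independent of $J$.
2. Given $O_1,\ldots,O_\ell$, the $N$ vectors $y_{\iota j}$ are independent $N(0,I_m)$. Indeed, the tensors $O_1e_{\iota_1}\otimes\cdots\otimes O_\ell e_{\iota_\ell}$ are orthonormal.

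By the first property and Jensen's inequality,
$$\mathbb E\sup_g|\Delta_J(A_g)|\le\mathbb E\sup_g\Big|\frac1N\sum_{\iota,j}\big\{\mathbf 1_{A_g}(x_\iota,y_{\iota j})-\mathbf 1_{A_g}(x_\iota,-y_{\iota j})\big\}\Big|,$$
where we have passed to a countable subclass using (5). By the second property, multiplying the $y_{\iota j}$ by independent uniform signs leaves the right-hand side unchanged. Doing so multiplies each summand by its sign.

Condition on the points. By (A4), the sets $A_g$ induce at most $(2eN/H)^H$ patterns on the $2N$ points $(x_\iota,\pm y_{\iota j})$, and the expectation over the signs is at most
$$\sqrt{\frac{2\{H\log(2eN/H)+\log2\}}{N}}.$$
This is at most $1/4$ for large $C_0$. Proposition 9 gives the result. ∎

By (A5), a ReLU architecture with $p$ parameters and $L$ layers has $H\le CpL\log p$. For $d^{-1/2}\le\varepsilon\le c$, it can therefore achieve worst-case error $\varepsilon$ only if $pL\log p\ge cd^{k-1}/\varepsilon^2$. The networks of Corollary 6 have $O(d^{k-1}/\varepsilon^2)$ parameters. Taking $L=2$ and $p=n(d+2)+1$ gives the two-layer case.

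**Corollary 12.** *If $n\log d\le cd^{k-1}$, then*
$$c\min\Big\{1,\sqrt{\frac{d^{k-2}}{n\log d}}\Big\}\le\mathcal E_{d,k}(\Sigma_n)\le C\min\Big\{1,\sqrt{\frac{d^{k-2}}{n}}\Big\}.$$

## 6 The first layer of a deep network

### 6.1 The exact order

Theorem 13 determines how many linear forms in the input are needed when everything after the first layer is free. The class $\mathcal S_r$ has infinite VC dimension, so Theorem 11 does not apply.

**Theorem 13.** *Let $k\ge3$ and $1\le r\le cd$. Then*
$$c\min\Big\{1,\sqrt{d^{k-1}/r^k}\Big\}\le\mathcal E_{d,k}(\mathcal S_r)\le C\min\Big\{1,\sqrt{d^{k-1}/r^k}\Big\}.$$

The lower bound fails for $k=2$, by Corollary 6. For the proof, let $E=(E_1,\ldots,E_k)$ be a tuple of $r$-dimensional subspaces of $\mathbb R^m$, with orthogonal projections $\pi_i$. Let $\Phi_E(J)$ be the supremum of $|\Delta_J(A)|$ over Borel sets $A$ that depend only on $(\pi_1x_1,\ldots,\pi_\ell x_\ell,\pi_ky)$.

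*Proof.* The zero function has error at most $1$, which suffices for $r<k$. For $r\ge k$, the rest of the upper bound follows from Lemma 15 with $r_i=\lfloor r/k\rfloor$, after integrating against $\mathcal D$.

For the lower bound, take $M=\max\{2,\lceil2^{k+7}r^k/m^\ell\rceil\}$. If the constant in $1\le r\le cd$ is small, then $r\le m/2$, $M\le m/1000$, and $m$ is as large as we wish. Since $\beta\le1$,
$$2^k\beta^2r^k/m^\ell\le2^{-7},\qquad\beta^2r\le(\beta^2r^k)^{1/k}\le m^{1-1/k}.\tag{6}$$
If $g=h(W\cdot)$, choose $E_i$ to contain the row space of the $i$th block of columns of $W$. Then $|\Delta_J(A_g)|\le\Phi_E(J)$. By Proposition 9, it is enough to prove that $\mathbb E\sup_E\Phi_E(J)\le1/4$. Lemma 14 gives $\mathbb E\Phi_E(J)\le1/8$ for each fixed $E$, so it remains to let $E$ depend on $J$.

The main point is that rotating $E$ is the same as rotating $J$. For orthogonal matrices $O=(O_1,\ldots,O_k)$, let $J^O(x_1,\ldots,x_k)=J(O_1x_1,\ldots,O_kx_k)$. If $(X,Y)\sim P_J$, then $(O_1^TX_1,\ldots,O_\ell^TX_\ell,O_k^TY)\sim P_{J^O}$. Thus $\Phi_{OE}(J)=\Phi_E(J^O)$. By (5), $\Phi_E$ is $\Lambda$-Lipschitz, and so
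$$|\Phi_{OE}(J)-\Phi_E(J)|\le\Lambda\|J\|_{\rm HS}\sum_{i=1}^k\|O_i-I\|_{\rm op}.\tag{7}$$

By a volume argument, the $m\times r$ matrices with orthonormal columns have a $1/m$-net in operator norm of size at most $(3m)^{mr}$. If two such matrices are within $1/m$, the principal angles between their ranges have sines at most $1/m$. Rotating in each principal plane maps one range to the other by an orthogonal matrix within $2/m$ of the identity. There is therefore a set of at most $(3m)^{kmr}$ tuples from which every tuple is obtained by some $O$ with all $\|O_i-I\|_{\rm op}\le2/m$.

Apply (A2) to this finite set, and use (7) with $\mathbb E\|J\|_{\rm HS}\le m^{k/2}$:
$$\begin{aligned}\mathbb E\sup_E\Phi_E(J)&\le\frac18+\Lambda\sqrt{2kmr\log(3m)}+2k\Lambda m^{k/2-1}\\&=\frac18+2\sqrt{2k\,\beta^2r\,m^{2-k}\log(3m)}+4k\beta m^{-1/2}.\end{aligned}$$
Since $k\ge3$, (6) gives $\beta^2r\,m^{2-k}\le m^{-1/k}$. The right-hand side is therefore at most $1/4$ for large $m$. ∎

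### 6.2 Fixed projections

The next lemma uses the second moment method for mixtures (see Ingster and Suslina, 2003). Rotation-invariant Gaussian instances are a standard tool in lower bounds for linear sketches (e.g., Li et al., 2014).

**Lemma 14.** *Suppose that $k\ge3$, $r\le m/2$, (6) holds and $m\ge C$. Then $\mathbb E\Phi_E(J)\le1/8$ for every fixed $E$.*

*Proof.* Write $\bar X=(\pi_1X_1,\ldots,\pi_\ell X_\ell)$ and identify $E_k$ with $\mathbb R^r$. Let $Q$ be the product of the law of $\bar X$ and $\gamma=N(0,I_r)$. By Mehler's formula, the density of $N(\beta w,(1-\beta^2)I_r)$ with respect to $\gamma$ is
$$K(w,y)=\sum_{\alpha\in\mathbb N_0^r}\beta^{|\alpha|}h_\alpha(w)h_\alpha(y),$$
where the $h_\alpha$ are the orthonormal Hermite polynomials. Under $P_J$, the pair $(\bar X,\pi_kY)$ has $Q$-density
$$\varphi_J(\bar x,y)=\mathbb E_X\big[K(\pi_kJ[X],y)\mid\bar X=\bar x\big].$$
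As $Q$ is invariant under $y\mapsto-y$, the triangle inequality gives $\Phi_E(J)\le\|\varphi_J-1\|_{L^1(Q)}$. It therefore suffices to show that $\mathbb E\|\varphi_J\|_{L^2(Q)}^2\le1+1/64$.

Let $X'$ be a conditionally independent copy of $X$ given $\bar X$. Put $\rho_i=\langle X_i,X_i'\rangle$ and $\rho=\prod_{i\le\ell}\rho_i$. Given $X$ and $X'$, the vectors $w=\pi_kJ[X]$ and $w'=\pi_kJ[X']$ are jointly Gaussian, each standard, with cross-covariance $\rho I_r$. Hence $h_\alpha(w)h_\alpha(w')$ has conditional mean $\rho^{|\alpha|}$, and
$$\mathbb E\|\varphi_J\|_{L^2(Q)}^2=\mathbb E\sum_\alpha\beta^{2|\alpha|}h_\alpha(w)h_\alpha(w')=\mathbb E(1-\beta^2\rho)^{-r}.$$
The interchange is justified by $\mathbb E|h_\alpha(w)h_\alpha(w')|\le1$.

We have $(1-t)^{-1}\le e^{2|t|}$ for $|t|\le1/2$, and $|\rho|\le\ell^{-1}\sum_i|\rho_i|^\ell$. By convexity, the last expectation is at most $\mathbb E\exp(2\beta^2r|\rho_1|^\ell)$. Let $\zeta=\varsigma(|\rho_1|-r/m)\in[0,1]$. Since $\ell\ge2$, we have $|\rho_1|^\ell\le2^\ell\{(r/m)^\ell+\zeta^2\}$. So (6) gives
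$$\mathbb E\|\varphi_J\|_{L^2(Q)}^2\le e^{1/128}\,\mathbb Ee^{s\zeta^2},\qquad s=2^km^{1-1/k}.$$

Finally, $\rho_1=S+(1-S)T$, where $S=\|\pi_1X_1\|^2$ has mean $r/m$ and $T$ is the inner product of two independent uniform points of $S^{m-r-1}$. Thus $\zeta\le|S-r/m|+|T|$, and (A3) gives $\mathbb P(\zeta>t)\le4e^{-c_0mt^2}$ for an absolute $c_0>0$. For large $m$ it follows that $\mathbb Ee^{s\zeta^2}\le1+4s/(c_0m-s)$, which tends to $1$. Since $e^{1/128}<1+1/64$, the proof is complete. ∎

### 6.3 Random projections

Lee's operator $T_\mu$ evaluates a function at the random point $\langle x,v\rangle v$. For the upper bound, we average several such points, independently in each argument of $F$. The variance calculation is of the kind introduced by Alon et al. (1999).

**Lemma 15.** *Let $f\in\mathcal P_{d,k}$ have $\|f\|_\infty\le1$ and symmetric form $F$. For $i\le k$ and $j\le r_i$, let $v_{ij}$ be independent and uniform on the sphere of radius $\sqrt d$. Define*
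$$\hat f(x)=F(\hat x_1,\ldots,\hat x_k),\qquad\hat x_i=\frac1{r_i}\sum_{j=1}^{r_i}\langle x,v_{ij}\rangle v_{ij}.$$
*Then $\hat f\in\mathcal S_{r_1+\cdots+r_k}$, and for every $x\in B$,*
$$\mathbb E\{\hat f(x)-f(x)\}^2\le\frac1d\prod_{i=1}^k\Big(1+\frac{2d}{r_i}\Big).$$

*Proof.* We have $\mathbb E[\langle x,v\rangle v]=x$ and $\mathbb E[\langle x,v\rangle^2vv^T]=\frac d{d+2}(\|x\|^2I+2xx^T)$. So the errors $\eta_i=\hat x_i-x$ are independent and centred, with covariances at most $(2/r_i)I$.

Expand $\hat f(x)-f(x)$ by multilinearity. There is one term for each nonempty set $S$ of arguments in which $\eta_i$ replaces $x$, and these terms are orthogonal. By Lemma 4, the term indexed by $S$ has second moment at most $d^{|S|-1}\prod_{i\in S}(2/r_i)$. Summing over $S$ gives the bound. ∎

The same construction controls the total number of neurons. Here connections are allowed to skip layers.

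**Corollary 16.** *Fix $k\ge3$ and $0<\varepsilon<c$, and let $d$ be large. ReLU networks with $O(d^{(k-1)/2}\log d)$ neurons and $O(\log d)$ layers achieve worst-case error $\varepsilon$. If networks with at most $N$ neurons and $L\le d$ layers achieve it, then $N\ge cd^{(k-1)/2}/(L^2\log d)$.*

*Proof.* Split the arguments of $F$ into groups of sizes $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. Take $r_i=\lceil d^{(k-1)/(2k_1)}\rceil$ in the first group and $r_i=\lceil bd^{(k-1)/(2k_2)}\rceil$ in the second, where $b=4\cdot3^k/\varepsilon^2$. For large $d$, all $r_i\le d$, and the bound in Lemma 15 is at most $3^kd^{k-1}/\prod_ir_i\le\varepsilon^2/4$. Given $\mathcal D$, fix a realization with error at most $\varepsilon/2$. It has the form
$$\hat f(x)=\sum_sp_s(x)\Big\{\sum_tc_{st}q_t(x)\Big\},$$
where $p_s$ and $q_t$ are products of $k_1$ and $k_2$ linear forms, and each index takes $O(d^{(k-1)/2})$ values.

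Evaluating this takes $O(d^{(k-1)/2})$ multiplications in at most $k$ rounds. On $B$, the intermediate values and the amplification of errors are bounded by a fixed power of $d$. By (A6), we can replace each multiplication by a network of size and depth $O(\log d)$, at a total additional error of $\varepsilon/2$.

For the converse, we may assume $N\le d^k$. All the networks concerned embed in one architecture with $L$ layers and at most $CNL(NL+d)$ parameters. By Theorem 11, its VC dimension must exceed $d^{k-1}$. So (A5) gives $NL^2(NL+d)\log d\ge cd^{k-1}$. The claim follows because $k-2\ge(k-1)/2$. ∎

## 7 Discussion

For bounded polynomials and two-layer networks, the Fischer norm overstates the worst-case width by exactly one power of $d$. That power can be removed by a representation which is still explicit and still built from $f^\sharp$. The remaining factor $d^{k-2}$ is necessary, even for the well-behaved distributions considered by Lee.

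Deeper networks arrange about the same number of parameters differently. A two-layer network spends them on $d^{k-2}/\varepsilon^2$ directions in $\mathbb R^d$. The construction of Lemma 15 spends them on a tensor with about $r^k$ entries, behind a first layer of width $r=o(d)$ at fixed accuracy. The exponent $1-1/k$ also occurs in the Boolean hidden hypermatching problem (Verbin and Yu, 2011), where the message is chosen without knowledge of the function to be evaluated. In Theorem 13, the projection may depend on the function. This freedom removes the dependence on $d$ for $k=2$ and gains only a constant for $k\ge3$.

Some gaps remain. We have not removed the logarithm in Corollary 12, optimized the dependence on $k$, or treated errors below $d^{-1/2}$. Our results are also worst-case, and $\|f\|_\nabla$ can overestimate the cost of a particular polynomial. For instance, $\|x\|^4=\mathbb E\langle x,Z\rangle^4/3$ has bounded cost but directional Fischer norm of order $\sqrt d$. It would be interesting to find an explicit norm equivalent to $\sup_{\mathcal D}\mathcal C_{\mathcal D}(f)$, even for cubics.

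## References

N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. System Sci.*, 58, 1999.

S. Banach. Über homogene Polynome in $(L^2)$. *Studia Math.*, 7, 1938.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39, 1993.

P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.*, 20, 2019.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Bubeck, Y. Li and D. Nagaraj. A law of robustness for two-layers neural networks. *COLT*, 2021.

A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. *NeurIPS*, 2020. arXiv:1911.09873.

B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 49, 2021.

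D. Hsu, C. Sanford, R. Servedio and E. V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. *COLT*, 2021.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

Z. Ji, M. Telgarsky and R. Xian. Neural tangent kernels, transportation mappings, and universal approximation. *ICLR*, 2020. arXiv:1910.06956.

M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

A. Lee. Explicit integral representations and quantitative bounds for two-layer ReLU networks. arXiv:2604.23260, 2026.

Y. Li, H. L. Nguyen and D. P. Woodruff. On sketching matrix norms and the top singular vector. *SODA*, 2014.

I. Safran, D. Reichman and P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. *COLT*, 2025.

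E. Verbin and W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. *SODA*, 2011.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

Z. Zhu and J. Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251, 2026.

## A Standard results

**(A1) Hypercontractivity** (Janson, 1997, Chapter 5). If $p$ is a polynomial of degree at most $j$, $Z$ is a standard Gaussian vector and $q\ge2$, then $\|p(Z)\|_{L^q}\le(q-1)^{j/2}\|p(Z)\|_{L^2}$.

**(A2) Gaussian maxima** (Boucheron et al., 2013, Chapters 2 and 5). If $G_1,\ldots,G_K$ are $\Lambda$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_i(G_i-\mathbb EG_i)\le\Lambda\sqrt{2\log K}$.

**(A3) Concentration on products** (Ledoux, 2001, Chapter 5). Let $m\ge2$, and let $G$ be a $\Lambda$-Lipschitz function, in the Euclidean metric, of finitely many independent vectors, each uniform on $S^{m-1}$ or distributed as $N(0,I_m/m)$. Then for $t\ge0$,
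$$\mathbb P(G-\mathbb EG\ge t)\le\exp\{-(m-1)t^2/(2\Lambda^2)\}.$$

**(A4) The lemmas of Sauer and Massart** (see Boucheron et al., 2013). A class of sets with VC dimension at most $H$ induces at most $(en/H)^H$ patterns on $n\ge H$ points. If $\mathcal T\subset[-1,1]^N$ is finite and the $\xi_i$ are independent uniform signs, then
$$\mathbb E\max_{t\in\mathcal T}\Big|\sum_i\xi_it_i\Big|\le\sqrt{2N\log(2|\mathcal T|)}.$$

**(A5) VC dimension of networks** (Bartlett et al., 2019). The functions computed by a feedforward ReLU architecture with $p\ge2$ parameters and $L$ layers, with connections allowed to skip layers, have VC dimension $O(pL\log p)$.

**(A6) Approximate multiplication** (Yarotsky, 2017, Proposition 3, rescaled). For $R\ge2$ and $0<\eta<1$, a ReLU network of size and depth $O(\log(R/\eta))$ approximates $(s,t)\mapsto st$ to within $\eta$ on $[-R,R]^2$.
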